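# A Short Proof of an Oracle Inequality for Retrained K-Fold Cross-Validation

Claude

*Autonomous unpublished manuscript*

## 1 K-Fold Cross-Validation

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i\in D=\{1,\dots,n\}$. Split $D$ into $K\ge2$ folds $D_k$ of sizes $n_k$, and put $D_{-k}=D\setminus D_k$ and $n_{\min}=\min_k n_k$. For $S\subseteq D$, write $\langle h,g\rangle_S=|S|^{-1}\sum_{i\in S}h(x_i)g(x_i)$ and $\|h\|_S^2=\langle h,h\rangle_S$. The subscripts $k$ and $-k$ stand for $D_k$ and $D_{-k}$.

The fit on $S$ and the selected parameter are

$$\hat g_\lambda(\cdot|S)\in\arg\min_{g\in\mathcal G}\ \frac12\|y-g\|_S^2+\lambda\Big(P(g)+\frac w2\|g\|_S^2\Big),$$

$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\ \sum_{k=1}^K\|y-\hat g_\lambda(\cdot|D_{-k})\|_k^2 .$$

Minimizers are assumed to exist, and ties may be broken in any way. The main result of the note [N], in the final form given in its Step 4, is that with high probability the retrained model satisfies

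$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D\le C\max_{1\le j,\ell\le K}\left(\frac{1+\log(C/\sqrt w)+\kappa\log n}{n_j+n_\ell}\right)^{1/2}+\sum_{k=1}^K\|g^*-\hat g_{\tilde\lambda}(\cdot|D_{-k})\|_k. \tag{1}$$

Here $\tilde\lambda\in\Lambda$ is an oracle value and $C,\kappa$ do not depend on $n$. The opening statement of [N] is weaker, since it adds $\|\hat g_{\tilde\lambda}(\cdot|D)-g^*\|_D$ on the right.

The hypotheses of [N] are spread through its proof. We use only the following ones.

- **(A1)** $\mathcal G$ is convex, $P:\mathcal G\to\mathbb R$ is convex, $w\ge0$ and $\Lambda\subseteq[0,\infty)$.
- **(A2)** $\|g^*\|_\infty\le R$, and $x_1,\dots,x_n$ are exchangeable.
- **(A3)** Given the covariates, the $\epsilon_i$ are independent and sub-Gaussian with parameter $\sigma$.
- **(A4)** $\mathcal G$ is a linear space and $P(0)<1$. For some constants $u,v$, with probability tending to one, every $k$ satisfies
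$$\inf_{P(h)=1}\|h\|_{-k}^2\ge n^{-u}\qquad\text{and}\qquad \|h\|_k\le n^vP(h)\ \text{ for all }h\in\mathcal G .$$

Exchangeability underlies the symmetrization in [N]. It covers i.i.d. covariates, as well as a fixed design assigned to folds at random. Condition (A4) comes from Lemma 0 of [N], where $P(0)<1$ is implicit in rescaling functions to $P(h)=1$. Our only use of (A4) is that it forces a fixed class to have bounded dimension on the data.

**Theorem 1.** *Assume (A1)–(A3). Suppose the vectors $(g(x_1),\dots,g(x_n))$, $g\in\mathcal G$, almost surely span a space of dimension at most $p$. Then for every $t>0$, with probability at least $1-2e^{-t}$,*

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D\le 12\sqrt{\frac{(\sigma^2+2R^2)Kpt}{n_{\min}}}+\inf_{\tilde\lambda\in\Lambda}\Big(\sum_{k=1}^K\|g^*-\hat g_{\tilde\lambda}(\cdot|D_{-k})\|_k^2\Big)^{1/2}.$$

**Corollary (the theorem of [N]).** *Assume (A1)–(A4), where $\mathcal G,P,K,\sigma,R$ and $w>0$ do not depend on $n$. For every $\kappa>0$ there is a constant $C$ such that, with probability tending to one, (1) holds for all $\tilde\lambda\in\Lambda$. The set $\Lambda$ and the fold sizes may vary with $n$ in any way.*

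The constant $C$ depends on $\mathcal G$ through its dimension. In [N], neither $\mathcal G$ nor $P$ is indexed by $n$, but no dependence on the dimension is recorded either. One could therefore read (1) as a claim about growing classes too. **Under that reading (1) is false**, and the order $\sqrt{p/n}$ in Theorem 1 cannot be reduced.

**Theorem 2.** *Let $q=q_n\to\infty$ be integers with $q\log n=o(n)$, and let $0\le r_n=o(\sqrt{q/n})$. There is a sequence of problems, indexed by even $n$, with the following properties. The class, the penalty and the law of the i.i.d. covariates depend on $n$, and (A1)–(A4) hold. There are two equal folds, $\dim\mathcal G=q+1$, $P$ is a Euclidean norm, $w=\sigma=R=P(g^*)=1$ and $\Lambda=[n^{-1/2},1/10]$. For a deterministic $\tilde\lambda\in\Lambda$,*

$$\frac{\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D}{r_n+\sum_k\|g^*-\hat g_{\tilde\lambda}(\cdot|D_{-k})\|_k+\|\hat g_{\tilde\lambda}(\cdot|D)-g^*\|_D}\longrightarrow\infty\quad\text{in probability.}$$

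(The closest earlier argument is that of Chetverikov, Liao and Chernozhukov [CLC] for the lasso. It passes through a convex combination of the fold fits, and [N] follows it. Also for the lasso, [CJ] treats a modified two-fold procedure and [CD] proves root-$n$ consistency in fixed dimension. For general estimators, [LM] needs additional regularity to handle retraining, and [FS] averages the fold fits instead.)

**Notation**

A variable $Z$ is sub-Gaussian with parameter $\tau$ if $Ee^{sZ}\le e^{\tau^2s^2/2}$ for all real $s$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. We set $0/0=0$.

## 2 Proof

The main idea is to compare the retrained model directly with each fold fit. When their optimality conditions are added, the penalty cancels. Summing over the folds then bounds the error of the retrained model by the held-out errors and a noise term, for all $\lambda$ at once.

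Consequently we need no differentiation in $\lambda$, no entropy bound and no chaining. Probability enters only through sums of at most $p$ squared sub-Gaussian variables.

**Step 1: the noise terms.**

Let $V$ be the linear span of $\mathcal G$. For disjoint $A,B\subseteq D$, define

$$\nu(A)=\sup_{h\in V}\frac{|\langle\epsilon,h\rangle_A|}{\|h\|_A},\qquad \zeta(A,B)=\sup_{h\in V}\frac{|\langle g^*,h\rangle_A-\langle g^*,h\rangle_B|}{(\|h\|_A^2+\|h\|_B^2)^{1/2}},$$

and put

$$\eta_k^2=\nu(D_k)^2+\nu(D_{-k})^2+\zeta(D_k,D_{-k})^2,\qquad \Delta^2=\sum_{k=1}^K\eta_k^2 .$$

By definition, the bound

$$\langle\xi,h\rangle_k-\langle\xi,h\rangle_{-k}\le\eta_k\big(\|h\|_k+\|h\|_{-k}\big),\qquad h\in V, \tag{2}$$

holds for $\xi=\epsilon$ and for $\xi=-g^*$. It therefore holds for every convex combination of the two. Denote the held-out error by

$$M(\lambda)=\Big(\sum_{k=1}^K\|g^*-\hat g_\lambda(\cdot|D_{-k})\|_k^2\Big)^{1/2}.$$

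**Step 2: retraining.**

We claim that, for every $\lambda\in\Lambda$,

$$\|\hat g_\lambda(\cdot|D)-g^*\|_D^2\le M(\lambda)^2+2\Delta^2. \tag{3}$$

Let $\xi=(\epsilon-\lambda wg^*)/(1+\lambda w)$, which satisfies (2). Up to a term free of $g$, the training criterion on $S$ is

$$\frac{1+\lambda w}{2}\|g-g^*-\xi\|_S^2+\lambda P(g).$$

Compare a minimizer $\hat g$ with $\hat g+s(g-\hat g)$, use the convexity of $P$, and let $s\downarrow0$. This gives

$$(1+\lambda w)\langle\hat g-g^*-\xi,\ \hat g-g\rangle_S\le\lambda\big(P(g)-P(\hat g)\big),\qquad g\in\mathcal G. \tag{4}$$

Fix $k$ and write

$$f=\hat g_\lambda(\cdot|D)-g^*,\qquad f_k=\hat g_\lambda(\cdot|D_{-k})-g^*,\qquad d=f-f_k\in V,\qquad\theta_k=n_k/n .$$

Apply (4) to each of the two fits, taking the other fit as $g$, and add:

$$\langle f-\xi,d\rangle_D\le\langle f_k-\xi,d\rangle_{-k}.$$

Substitute $f_k=f-d$ and $\langle\cdot,\cdot\rangle_D=\theta_k\langle\cdot,\cdot\rangle_k+(1-\theta_k)\langle\cdot,\cdot\rangle_{-k}$, and divide by $\theta_k$. With (2) we obtain

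$$\begin{aligned}
\langle f,d\rangle_k&\le\langle f,d\rangle_{-k}+\langle\xi,d\rangle_k-\langle\xi,d\rangle_{-k}-\|d\|_{-k}^2/\theta_k\\
&\le\eta_k\|d\|_k+\big(\|f\|_{-k}+\eta_k\big)\|d\|_{-k}-\|d\|_{-k}^2/\theta_k\\
&\le\eta_k\|d\|_k+\frac{\theta_k}{4}\big(\|f\|_{-k}+\eta_k\big)^2 .
\end{aligned}$$

The last line maximizes a quadratic in $\|d\|_{-k}$. Since $2\eta_k\|d\|_k-\|d\|_k^2\le\eta_k^2$, it follows that

$$\|f\|_k^2-\|f_k\|_k^2=2\langle f,d\rangle_k-\|d\|_k^2\le2\eta_k^2+\theta_k\|f\|_{-k}^2. \tag{5}$$

Now $\|f\|_{-k}^2$ is a weighted average of the numbers $\|f\|_j^2$, $j\ne k$, so it is at most their sum. Hence

$$\sum_k\theta_k\|f\|_{-k}^2\le\sum_j(1-\theta_j)\|f\|_j^2=\sum_j\|f\|_j^2-\|f\|_D^2 .$$

Summing (5) over $k$ and cancelling $\sum_k\|f\|_k^2$ proves (3).

(Condition (4) also lies behind the two point inequality used in [CLC]. Adding two optimality conditions is the standard monotonicity argument, familiar from stability bounds such as those of [BE].)

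**Step 3: selection.**

Fix $\tilde\lambda\in\Lambda$ and let $h_k=\hat g_{\hat\lambda}(\cdot|D_{-k})-\hat g_{\tilde\lambda}(\cdot|D_{-k})\in V$. Expand the squares in the definition of $\hat\lambda$. Cauchy–Schwarz and the triangle inequality then give

$$M(\hat\lambda)^2-M(\tilde\lambda)^2\le2\sum_k\langle\epsilon,h_k\rangle_k\le2\Delta\Big(\sum_k\|h_k\|_k^2\Big)^{1/2}\le2\Delta\big(M(\hat\lambda)+M(\tilde\lambda)\big).$$

Thus

$$M(\hat\lambda)\le M(\tilde\lambda)+2\Delta. \tag{6}$$

(This is the usual basic inequality for least squares [vdG], which [N] also uses.)

**Step 4: conclusion.**

By (3) and (6), every realization of the data satisfies

$$\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|_D\le\inf_{\tilde\lambda\in\Lambda}M(\tilde\lambda)+(2+\sqrt2)\Delta .$$

Let $\tau^2=(\sigma^2+2R^2)/n_{\min}$. The quantity $\Delta^2$ is a sum of $3K$ terms, each covered by Lemma 1. Convexity of the exponential gives

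$$E\exp\Big(\frac{\Delta^2}{12Kp\tau^2}\Big)\le\sqrt2 .$$

By Markov's inequality, $\Delta^2\le12Kp\tau^2t$ with probability at least $1-2e^{-t}$. Since $(2+\sqrt2)\sqrt{12}<12$, Theorem 1 follows. ∎

For the Corollary, Lemma 0 supplies a constant $p$ for which the dimension condition holds with probability tending to one. That event depends only on the unordered covariates, so conditioning on it preserves (A2) and (A3). Apply Theorem 1 with $t=1+\kappa\log n$. We have

$$\max_{j,\ell}\frac1{n_j+n_\ell}=\frac1{2n_{\min}},\qquad M(\tilde\lambda)\le\sum_k\|g^*-\hat g_{\tilde\lambda}(\cdot|D_{-k})\|_k .$$

So (1) holds for any sufficiently large $C\ge\sqrt w$. ∎

### 2.1 Lemmas

#### 2.1.1 Lemma 0

*Assume (A1) and (A4), where $\mathcal G$ and $P$ do not depend on $n$. There is a constant $p$ such that, with probability tending to one, the restriction of $\mathcal G$ to $D$ has dimension at most $p$.*

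**Proof**

Fix one finite sample $Q$ on which the first inequality in (A4) holds, and let $p=|Q|$. Suppose $h\in\mathcal G$ vanishes on $Q$. Then no multiple of $h$ has penalty $1$. The convex function $c\mapsto P(ch)$ is continuous and $P(0)<1$, so $P(ch)<1$ for all real $c$.

Now take any dataset $D$, of any size $n$, satisfying the second inequality in (A4). Then $|c|\,\|h\|_k\le n^v$ for all $c$ and $k$, so $h$ vanishes on $D$. The values of a member of $\mathcal G$ on $D$ are therefore a linear function of its $p$ values on $Q$. ∎

#### 2.1.2 Lemma 1

*Under the hypotheses of Theorem 1, let $A,B\subseteq D$ be fixed disjoint sets of size at least $n_{\min}$, and let $\tau^2=(\sigma^2+2R^2)/n_{\min}$. Then both $T=\nu(A)$ and $T=\zeta(A,B)$ satisfy*

$$E\exp\Big(\frac{T^2}{4p\tau^2}\Big)\le\sqrt2 .$$

(The ingredients are classical: Gaussian linearization of a square, symmetrization by swapping pairs, and Hoeffding's device of averaging over subsamples.)

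**Proof**

Let $Z$ be sub-Gaussian with parameter $\tau$, and let $G$ be an independent standard normal variable. Then

$$Ee^{Z^2/(4\tau^2)}=Ee^{GZ/(\sqrt2\tau)}\le Ee^{G^2/4}=\sqrt2 .$$

By convexity, the required bound holds whenever $T^2$ is a sum of the squares of at most $p$ such variables. They need not be independent.

For $\nu(A)$, condition on the covariates and take an orthonormal basis $(\phi_j)$ of the restriction of $V$ to $A$. Then $\nu(A)^2=\sum_j\langle\epsilon,\phi_j\rangle_A^2$. Each $\langle\epsilon,\phi_j\rangle_A$ is sub-Gaussian with parameter $\sigma/\sqrt{|A|}\le\tau$.

For $\zeta(A,B)$, first suppose that $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$. Take a basis $(\phi_j)$ of the restriction of $V$ to $A\cup B$ that is orthonormal for $\langle\cdot,\cdot\rangle_A+\langle\cdot,\cdot\rangle_B$. Draw independent uniform signs $W_i$, and swap $x_{a_i}$ with $x_{b_i}$ when $W_i=-1$. This changes neither the law of the covariates nor that inner product. So $\zeta(A,B)^2$ has the same law as $\sum_jZ_j^2$, where

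$$Z_j=\frac1m\sum_{i=1}^mW_i\big[(g^*\phi_j)(x_{a_i})-(g^*\phi_j)(x_{b_i})\big].$$

Given the covariates, $Z_j$ is sub-Gaussian with squared parameter at most

$$\frac{2R^2}{m^2}\sum_{i=1}^m\big[\phi_j(x_{a_i})^2+\phi_j(x_{b_i})^2\big]=\frac{2R^2}{m}\le\tau^2 .$$

If the sizes differ, say $|A|>|B|$, then $\langle\cdot,\cdot\rangle_A$ is the average of $\langle\cdot,\cdot\rangle_{A'}$ over the subsets $A'\subset A$ of size $|B|$. By Cauchy–Schwarz, $\zeta(A,B)^2$ is at most the average of $\zeta(A',B)^2$. Convexity of the exponential finishes the proof. ∎

### 2.2 Growing Classes

This section proves Theorem 2 and is not needed for the results above.

The dimension is missing from [N] because its Lemmas 3 and 10 allow the function class to depend on the noise. They are false in that generality. For uniform signs $\epsilon_i$, the class $\{\epsilon\}$ has entropy zero, yet $\langle\epsilon,\epsilon\rangle_D=1$.

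In the example below, a small $\lambda$ fits the noise at rare training points at little cost on the held-out fold. (This mechanism is known as benign overfitting [BLLT].)

**Step 1: the construction.**

Put

$$\alpha=\max\big(q^{-1/2},\ r_n\sqrt{n/q}\big),\qquad\rho=\alpha\sqrt{q/n}.$$

Both tend to zero, and $\rho=\max(n^{-1/2},r_n)$. The errors are independent uniform signs, independent of the covariates. A covariate is a pair $x=(z,s)$, and we call $z$ its *cell*. Its law is

$$\Pr\{x=(0,1)\}=\frac12,\qquad\Pr\{x=(j,1)\}=\frac\alpha n,\qquad\Pr\{x=(j,n^{-3})\}=\frac1{2q}-\frac\alpha n$$

for $1\le j\le q$. Let $\mathcal G=\{g_\beta:\beta\in\mathbb R^{q+1}\}$, where

$$g_\beta(z,s)=s\beta_z,\qquad P(g_\beta)=\Big(\beta_0^2+\frac1{n\rho}\sum_{j=1}^q\beta_j^2\Big)^{1/2},\qquad g^*=g_{(1,0,\dots,0)} .$$

Conditions (A1)–(A3) are immediate. With probability at least $1-2(q+1)e^{-n/(4q)}\to1$, both folds meet every cell. On that event,

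$$n^{-7/2}|\beta|\le\|g_\beta\|_k\le|\beta|,\qquad n^{-1/2}|\beta|\le P(g_\beta)\le|\beta|,$$

so (A4) holds. The fits are then unique and continuous in $\lambda$, so $\hat\lambda$ exists.

Call an observation a *spike* if $z\ge1$ and $s=1$. A spike is *shared* if its cell contains another spike of $D$, and *isolated* otherwise. The number $N$ of spikes is binomial with mean $\alpha q\to\infty$. The number $N'$ of shared spikes has mean at most $\alpha^2q=n\rho^2$. Hence

$$N=(1+o_P(1))\alpha q,\qquad N'=O_P(n\rho^2)=o_P(\alpha q). \tag{7}$$

**Step 2: the fits.**

Let $\hat\beta=\hat\beta(\lambda,S)$ be the fitted coefficients and let $\hat P=P(g_{\hat\beta})$. The bounds in this step hold with probability tending to one, uniformly over $\lambda\in\Lambda$ and $S\in\{D_1,D_2,D\}$.

Cell $0$ contains a fraction $\pi_S=1/2+o_P(1)$ of $S$, with mean response $\bar y_S=1+O_P(n^{-1/2})$. Optimality in $\beta_0$ gives

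$$(1+\lambda)\hat\beta_0=\bar y_S-\lambda\gamma/\pi_S$$

for a subgradient $\gamma\in[-1,1]$. Thus $1/2\le\hat\beta_0\le3/2$. In particular, every fit lies where $P$ is smooth, and $\gamma=\hat\beta_0/\hat P\in(0,1]$. It follows that

$$\lambda/2-O_P(\rho)\le1-\hat\beta_0\le4\lambda+O_P(\rho). \tag{8}$$

For $j\ge1$, with sums over the points of $S$ in cell $j$, optimality gives

$$\hat\beta_j=\frac{\sum s_i\epsilon_i}{(1+\lambda)\sum s_i^2+\mu},\qquad\mu=\frac{|S|\lambda}{n\rho\hat P}.$$

Comparison with $\beta=0$ shows that $\lambda\hat P\le2$, so $\mu\ge\lambda^2/(4\rho)\ge1/(4n)$. Therefore $|\hat\beta_j|\le4/n$ if $S$ has no spike in cell $j$, and $|\hat\beta_j|\le2$ otherwise. By (7),

$$\hat P^2=\hat\beta_0^2+O_P\Big(\frac{\alpha q}{n\rho}\Big)=\hat\beta_0^2+o_P(1).$$

So $\mu\asymp\lambda/\rho$. Outside cell $0$, the absolute fitted value at a point of $D$ is thus

$$\begin{cases}
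\asymp(1+\lambda/\rho)^{-1}&\text{at an isolated spike belonging to }S,\\
\le2&\text{at a shared spike},\\
\le4/n&\text{at every other point.}
\end{cases} \tag{9}$$

**Step 3: the selected parameter.**

The first case of (9) never occurs at a held-out point. By (7) and (9), the cross-validation criterion equals

$$c+\sum_{k=1}^2\pi_{D_k}\big(\bar y_{D_k}-\hat\beta_0(\lambda,D_{-k})\big)^2+O_P(\rho^2)$$

uniformly in $\lambda$, where $c$ does not depend on $\lambda$. By (8), the sum is $O_P(\rho^2)$ at $\lambda=\rho\in\Lambda$. It is therefore $O_P(\rho^2)$ at $\hat\lambda$ as well. The lower bound in (8) now gives $\hat\lambda=O_P(\rho)$.

**Step 4: comparison with the oracle.**

Counting only the isolated spikes, (9) shows that the numerator in Theorem 2 is at least a constant multiple of

$$\frac{\sqrt{(N-N')/n}}{1+\hat\lambda/\rho}=\frac{(1+o_P(1))\,\alpha^{-1/2}\rho}{1+O_P(1)} .$$

Take $\tilde\lambda=\alpha^{-1/4}\rho=\alpha^{3/4}\sqrt{q/n}$, which lies in $\Lambda$ for large $n$. In each norm in the denominator, cell $0$ contributes $O_P(\tilde\lambda)$ by (8). By (7) and (9), isolated training spikes contribute $O_P(\alpha^{-1/2}\rho\cdot\alpha^{1/4})$, and the remaining points contribute $O_P(\rho)$.

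Since $r_n\le\rho$, the denominator is $O_P(\alpha^{-1/4}\rho)$. The reciprocal of the ratio is therefore $O_P(\alpha^{1/4})=o_P(1)$. ∎
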